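# Always Querying Good Points Takes Quadratic Memory: A Lower Bound for All Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged stochastic gradient descent matches the risk of the empirical risk minimizer (ERM), but it evaluates gradients at points that are much worse than its output. Ge et al. (COLT 2019) asked whether every algorithm must query suboptimal points infinitely often. For quadratic objectives with additive Gaussian gradient noise, we show that the answer is decided by memory. Let $\kappa$ be the condition number and $d\ge\kappa^9$ the dimension. If a method retains at most $d^2/\kappa^7$ bits about the Hessian at some time $t$, then one of its queries between $t$ and $\kappa^{11}t$ has $\Omega(\sqrt\kappa)$ times the excess risk of the ERM. The method may be adaptive, randomized and computationally unbounded, and $t$ may be arbitrarily large compared with $d$. Both orders are sharp: two stored vectors suffice to attain the factor $\sqrt\kappa$, and one stored matrix reduces it to $1+\varepsilon$. The proof rests on a lower bound for solving linear systems from any number of noisy matrix–vector products, in the presence of advice about the matrix.

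## 1 Introduction

Iterate averaging makes stochastic gradient descent (SGD) statistically efficient (Ruppert, 1988; Polyak and Juditsky, 1992). This guarantee concerns a point that is never queried. The query points matter too, for instance when the model being trained is also the one in use. Ge et al. (2019a) proved that, on least squares, the query points of SGD are worse than the ERM by nearly a factor $\kappa$ infinitely often, whatever the step sizes. Ge et al. (2019b) then posed the open problem: "does any algorithm necessarily (information theoretically) have to query iterates that are sub-optimal infinitely often?"

The difficulty is that time tends to infinity while the dimension stays fixed. A method therefore has enough queries to learn the Hessian, after which it can precondition. Oracle lower bounds that hide directions from the algorithm expire after about $d$ queries and say nothing in this regime. Practical optimizers do adapt to curvature, but they keep only a compressed description of it, such as a diagonal, a low-rank sketch or a few Kronecker factors. We prove that no compressed description helps in the worst case.

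We work with quadratic objectives and additive isotropic Gaussian noise, and we compare with the ERM on each instance. The lower bound passes to every class of problems containing these. It does not cover well-specified least squares alone, where the covariance of the gradient noise itself reveals the Hessian.

**Contributions.** Our main result is Theorem 1 in Section 2. A method whose memory is subquadratic in $d$ must query points that are $\Omega(\sqrt\kappa)$ times worse than the ERM, in every time window of fixed multiplicative length. It implies a regret lower bound for unrestricted methods that lasts for exponentially long in $d$ (Corollary 2). Section 3 shows, with classical tools, that neither $\sqrt\kappa$ nor $d^2$ can be improved. Table 1 summarizes the answer.

**Table 1.** Worst-case price, that is, the limit superior of the ratio between the excess risk of the query point and that of the ERM. Memory is the information retained about the Hessian (Section 2.1).

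| Method | Memory | Price | Result |
|---|---|---|---|
| Any method | at most $d^2/\kappa^7$ | $\Omega(\sqrt\kappa)$ | Theorem 1 |
| Momentum | $O(d\log\kappa)$ | at most $\sqrt\kappa$ | Proposition 3 |
| Safeguarded preconditioning | $O_{\kappa,\varepsilon}(d^2)$ | at most $1+\varepsilon$ | Proposition 4 |

**Related work.** The closest lower bound is Theorem 4 of Ge et al. (2019a), which is specific to SGD with prescribed step sizes. For Lipschitz convex objectives, Kornowski and Shamir (2026) show that horizon-free step sizes cannot make the last iterate of SGD optimal. Querying at averaged points does attain the worst-case rate of that class (Cutkosky, 2019). Meterez et al. (2026) study horizon-free schedules with averaged outputs. None of these works bounds the memory of a general method.

Memory lower bounds for first-order optimization were requested by Woodworth and Srebro (2019) and proved by Marsden et al. (2022), Blanchard et al. (2023) and Chen and Peng (2023). They concern the number of exact queries to nonsmooth functions. Sharan et al. (2019) prove a memory–sample trade-off for linear regression at high accuracy. Our bound concerns the quality of the queries on a quadratic, and its dependence on the condition number is tight. We know of no earlier memory lower bound for this question.

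Our proof borrows three ideas. Simchowitz et al. (2018) and Braverman et al. (2020) use that the unexplored block of a random matrix stays random after exact products. Advice is removed by running many instances with the same advice, as in Aaronson (2005) and Chung et al. (2020). The log-determinant accounting comes from linear bandits (Abbasi-Yadkori et al., 2011). The new step is an inequality for partially explored matrices (Lemma B.3), which lets us dispense with any bound on the number of queries.

## 2 Lower bounds: subquadratic memory forces bad queries

### 2.1 Problem setup

An instance is a pair $(H,w_\star)$ with $w_\star\in\mathbb R^d$ and $\mu I\preceq H\preceq LI$. We set $\kappa=L/\mu$. The objective and the answer to the query $w_t$ are
$$f(w)=\tfrac12(w-w_\star)^\top H(w-w_\star),\qquad g_t=H(w_t-w_\star)+\sigma\xi_t,$$
where the $\xi_t$ are independent standard Gaussian vectors. The answer is the gradient of the sample loss $f(w)+\sigma\xi_t^\top w$. The ERM over $t$ such losses has expected excess risk $r_t$, and we define the *price* of a method on an instance by
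$$\mathrm{Price}=\limsup_{t\to\infty}\frac{\mathbb E f(w_t)}{r_t},\qquad r_t=\frac{\sigma^2\operatorname{Tr}(H^{-1})}{2t}.$$
Rescaling $w$ and $g$ leaves this ratio unchanged, so we take $\sigma=1$ and $L=5$ throughout.

**Methods.** A method has a state $X_t$ in a standard Borel space, with $X_1$ independent of the instance. At step $t$ it computes $w_t$ from $X_t$ and fresh random draws. It then computes $X_{t+1}$ from $X_t$, these draws and $g_t$. Both rules are arbitrary measurable maps, which may depend on $t$, $d$ and $\kappa$.

**Hard instances.** Let $\mathrm{GOE}(d)$ be the law of a symmetric matrix $W$ with independent entries $W_{ij}\sim\mathcal N(0,(1+\mathbf 1_{i=j})/d)$ for $i\le j$. Put $\delta=10/\kappa$, let $\Gamma$ be the law of $H=(2+\delta)I+W$, and define
$$\mathcal G=\{\|W\|\le2+\delta/2,\ \operatorname{Tr}(H^{-1})\le2d\}.$$
On $\mathcal G$ the spectrum of $H$ lies in $[\delta/2,5]=[\mu,L]$. The prior $\Pi$ draws $H$ from $\Gamma$ conditioned on $\mathcal G$, and independently $w_\star\sim\mathcal N(0,I)$. It does not depend on the method or on time.

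**Memory.** We measure memory by the conditional mutual information under $\Pi$, in nats:
$$J_t=I(X_t;H\mid w_\star).$$
If the state consists of $M$ bits and an independent random seed of any length, then $J_t\le M\log 2$. Conditioning on $w_\star$ avoids charging the roughly $\frac d2\log_2t$ bits that locate the optimum. This makes bounded memory meaningful as $t\to\infty$, including for real-valued states.

### 2.2 Restricted memory: a price of $\sqrt\kappa$ at all times

**Theorem 1 (Memory lower bound).** *There are universal constants $c>0$ and $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$, all $d\ge\kappa^9$ and every method.*

*(i) If $J_t\le d^2/\kappa^7$ at some time $t\ge1$, then on a set of instances of $\Pi$-measure at least $0.99$,*
$$\sum_{t\le s\le\kappa^{11}t}\mathbb E f(w_s)\ \ge\ c\sqrt\kappa\sum_{t\le s\le\kappa^{11}t}r_s .$$

*(ii) If $J_t\le d^2/\kappa^7$ for infinitely many $t$, then $\mathrm{Price}\ge c\sqrt\kappa$ on a set of instances of $\Pi$-measure at least $0.99$.*

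Part (i) restricts the method at a single instant. Before time $t$, it may learn $H$ to any precision and compute the best possible summary. After time $t$, it may use unlimited memory. In particular, the theorem applies to every diagonal, low-rank, Kronecker-factored or limited-memory quasi-Newton method, at every time when its state fits in $d^2/\kappa^7$ bits. We have not optimized the exponents $7$, $9$ and $11$.

The proof is in Appendix B, and its mechanism is as follows. Over the window, new samples reveal the gradient to a finer precision. To convert this into a better iterate, the method must solve a fresh linear system in $H$, and a small memory is of no help with a fresh right-hand side. The task requires the equivalent of $\sqrt\kappa\log\kappa$ products with $H$ at constant signal-to-noise ratio. Each of these costs an excess risk of order $d$, however it is spread over queries. The ERM accumulates only $O(d\log\kappa)$ over the same window.

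### 2.3 Unrestricted memory: the cost of learning the Hessian

A method can only store what it has learned, and learning requires suboptimal queries. This gives a bound with no assumption on memory.

**Corollary 2 (Regret).** *There is a universal $c>0$ such that, for $\kappa\ge\kappa_0$, $d\ge\kappa^9$, $n\ge\kappa^{12}$ and every method,*
$$\mathbb E\sum_{t=1}^nf(w_t)\ \ge\ c\min\Big(\sqrt\kappa\,d\log n,\ \frac{d^2}{\kappa^7}\Big),$$
*where the expectation includes the draw of the instance from $\Pi$.*

The corresponding sum for the ERM is $O(d\log n)$. The gap of $\sqrt\kappa$ therefore persists for all methods up to horizons $n=\exp(d/\kappa^{7.5})$.

## 3 Upper bounds: both orders are sharp

The factor $\sqrt\kappa$ is attained by mixing the current gradient with the average of the past ones. Starting from $w_1=m_1=0$, set
$$w_{t+1}=w_t-\frac{\alpha g_t+\beta m_t}t,\qquad m_{t+1}=m_t+\frac{g_t-m_t}t,\qquad \alpha=\frac1{\sqrt{\mu L}},\quad\beta=\frac1{2\mu}-\frac\alpha2. \tag{1}$$
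This is quasi-hyperbolic momentum (Ma and Yarats, 2019) with the long memory studied by Gadat et al. (2018).

**Proposition 3 (Linear memory).** *Method (1) has $\mathrm{Price}\le\sqrt\kappa$ on every instance. For $\kappa\ge\kappa_0$, it satisfies $\limsup_tJ_t\le3d\log\kappa$.*

Preconditioning by an estimated Hessian is classical (Venter, 1967; Lai and Robbins, 1979; Wei, 1987). The price is defined through an expectation, so we add a safeguard that keeps the rate $1/t$ when the estimate is wrong.

**Proposition 4 (Quadratic memory).** *For every $\varepsilon>0$, there is a method storing one $d\times d$ matrix and two vectors that has $\mathrm{Price}\le1+\varepsilon$ on every instance. For $\kappa\ge\kappa_0$, it satisfies $\limsup_tJ_t\le Kd^2$, where $K$ depends only on $\kappa$ and $\varepsilon$.*

The optimal price is thus $\Theta(\sqrt\kappa)$ for every memory budget strictly between $3d\log\kappa$ and $d^2/\kappa^7$. In this whole range, adaptation to curvature improves on the fixed recursion (1) by at most a universal constant in the worst case.

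## 4 Conclusion

On noisy quadratics, good algorithms need not query bad points, but avoiding them takes memory quadratic in the dimension. With less memory, the loss is of order exactly $\sqrt\kappa$, and it recurs forever. Two questions remain. One is the exact trade-off between price and memory above $d^2/\kappa^7$. The other is the price when $\kappa$ is large compared with $d$.

## A Preliminaries

In Appendices A to C, $\delta=10/\kappa$ is below a sufficiently small universal constant, and $d\ge\kappa^9\ge\delta^{-9}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_R^2=x^\top Rx$.

We use three standard facts about relative entropy. For a function $F$ and an event $\mathcal A$,
$$\mathbb E_PF\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F, \tag{2}$$
$$\mathrm{KL}(P\|P')\ge P(\mathcal A)\log\frac1{P'(\mathcal A)}-\log2. \tag{3}$$
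If a random variable has law $P$, and law $P_{\mathcal B}$ given an event $\mathcal B$ of probability $p$, then
$$\mathrm{KL}(P_{\mathcal B}\|P')\le\frac{\mathrm{KL}(P\|P')+\log2}p. \tag{4}$$
Indeed, $p\,\mathrm{KL}(P_{\mathcal B}\|P')+(1-p)\,\mathrm{KL}(P_{\mathcal B^c}\|P')$ equals $\mathrm{KL}(P\|P')$ plus the mutual information between the variable and $\mathbf 1_{\mathcal B}$.

**Lemma A.1.** *Let $T$ be a fixed matrix with $D$ columns and $G$ a $D\times q$ standard Gaussian matrix. For $u\ge0$, with probability at least $1-2e^{-u^2/2}$, every unit vector $z$ satisfies*
$$\big||TGz|-\|T\|_F\big|\le\|T\|(1+\sqrt q+u).$$

*Proof.* By the Chevet–Gordon inequalities (Gordon, 1985), the expected maximum and minimum of $|TGz|$ lie within $\|T\|\sqrt q$ of $\mathbb E|Tg|$, where $g$ is a standard Gaussian vector. By the Gaussian Poincaré inequality, $\mathbb E|Tg|$ lies within $\|T\|$ of $\|T\|_F$. Both extrema are $\|T\|$-Lipschitz in $G$, so Gaussian concentration concludes. ∎

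The factor $\sqrt\kappa$ comes from the gap between the two estimates in part (ii) of the next lemma.

**Lemma A.2.** *Let $d/2\le D\le d$, $W\sim\mathrm{GOE}(D)$ and $A_0=(2+\delta)I+W$. Let $E$ be a fixed subspace of dimension at most $\delta^2D$. With probability at least $1-e^{-c\delta^2d}$:*

*(i) $\|W\|\le2+\delta/2$ and $\operatorname{Tr}(A_0^{-1})\le2D$;*

*(ii) every $z\in E$ satisfies $z^\top A_0^{-1}z\le4|z|^2$ and $|A_0^{-1}z|\ge\frac14\delta^{-1/4}|z|$.*

*In particular, $\Gamma(\mathcal G)\ge1/2$.*

*Proof.* The norm bound fails with probability at most $2e^{-\delta^2D/16}$ (Davidson and Szarek, 2001, Theorem II.11).

For $p\in\{1,2\}$, let $\phi_p(x)=\max(2+\delta+x,\delta/2)^{-p}$. With $a=2+\delta$, the integrals of $\phi_1$ and $\phi_2$ against the semicircle law are
$$\frac{a-\sqrt{a^2-4}}2\le1\qquad\text{and}\qquad\frac12\Big(\frac a{\sqrt{a^2-4}}-1\Big)\ge\frac{\delta^{-1/2}-1}2 .$$
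The expected spectral distribution of $W$ is within Kolmogorov distance $CD^{-1/4}$ of the semicircle law (Bai, 1993). Since $\phi_p$ has total variation at most $4\delta^{-2}$, the mean of $D^{-1}\operatorname{Tr}\phi_p(W)$ is within $C\delta^{1/4}$ of its integral.

This normalized trace is $16\delta^{-3}D^{-1/2}$-Lipschitz in Frobenius norm. It therefore deviates from its mean by more than $1/2$ with probability at most $2e^{-c\delta^6D^2}$. Outside these events, (i) holds and $\operatorname{Tr}(A_0^{-2})\ge\frac14\delta^{-1/2}D$.

For (ii), rotation invariance lets us fix $A_0$ and take $E$ to be the range of an independent Gaussian matrix $G$. Apply Lemma A.1 with $u=\delta\sqrt D$ to $T=I$, $A_0^{-1/2}$ and $A_0^{-1}$. For all unit $z$,
$$\big||Gz|-\sqrt D\big|\le3\delta\sqrt D,\quad|A_0^{-1/2}Gz|\le(\sqrt2+3\sqrt{2\delta})\sqrt D,\quad|A_0^{-1}Gz|\ge(\tfrac12\delta^{-1/4}-6)\sqrt D.$$
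These imply (ii) for small $\delta$. ∎

## B Proof of Theorem 1 (memory lower bound)

### B.1 Overview

**A probing problem.** Let $(H,Z,b)$ be random, where $Z$ is advice and $b\in\mathbb R^d$ is a right-hand side. A *prober* sees $(Z,b)$ and acts for a fixed, arbitrary number $n$ of steps. At step $s$ it chooses a probe $v_s$ and a guess $\hat y_s$ in $\mathbb R^d$, adaptively and possibly at random. It then receives
$$y_s=Hv_s+\xi_s/\sqrt d .$$
Set
$$\nu=\mathcal N(0,\delta^{-4}I/d),\qquad\theta=10^4\sqrt\delta,\qquad m=\frac{\log(1/\delta)}{400\,\theta},\qquad\tau=\Big(\frac\delta{120}\Big)^2 .$$
For small $\delta$ we have $\theta\le1$ and $2\le m\le1/\delta$.

**Proposition B.1 (Probing with advice).** *Assume that $H\in\mathcal G$ almost surely and that*
$$\mathbb E\,\mathrm{KL}(P_{H\mid Z}\|\Gamma)\le\delta^7d^2,\qquad\mathbb E\,\mathrm{KL}(P_{b\mid H,Z}\|\nu)\le\delta^3d. \tag{5}$$
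*Then no prober satisfies both*
$$\mathbb E\sum_{s=1}^n|Hv_s-\hat y_s|^2\le m\qquad\text{and}\qquad\mathbb E|Hv_n-b|^2\le1. \tag{6}$$

**Repetition.** Suppose that such a prober exists. Run it for $k=\lfloor\tau^2d/(100m)\rfloor$ rounds with the same $(H,Z)$, right-hand sides $b_1,\dots,b_k$, and fresh noise and random draws. We compare two laws for this experiment.

- Under $P$, the pair $(H,Z)$ has its given law, and the $b_j$ are conditionally independent with law $P_{b\mid H,Z}$. Each round then satisfies (6).
- Under $\tilde P$, the variables $H\sim\Gamma$, $Z\sim P_Z$ and $b_1,\dots,b_k\sim\nu$ are all independent.

Since $k\ge c\delta^{9/2}d/\log(1/\delta)$, the chain rule and (5) give
$$\mathcal M:=\mathrm{KL}(P\|\tilde P)\le\delta^7d^2+k\delta^3d\le\delta^{1/4}\cdot k\delta^2d. \tag{7}$$

**Outline.**

1. *Posterior* (B.2). Under $\tilde P$, the matrix stays Gaussian given the observations.
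2. *One probe* (B.3). A probe has squared correlation at most $\theta$ with the unexplored part of any accurate solution.
3. *One round* (B.4). Under $\tilde P$, a round succeeds cheaply with probability at most $e^{-c\delta^2d}$.
4. *Many rounds* (B.5). Under $P$, half of the rounds are likely to succeed cheaply, contradicting (7).
5. *Reduction* (B.6). A method violating Theorem 1 yields a prober.

### B.2 The Gaussian posterior

The *history* at a given moment consists of $Z$ and all right-hand sides, random draws, probes and answers so far. With sums over the answered probes of all rounds, define
$$S=\sum v_sv_s^\top,\qquad R=(I+S)^{-1},\qquad Y=\sum\big(y_s-(2+\delta)v_s\big)v_s^\top,$$
$$\bar W=\int_0^\infty e^{-u}\,e^{-uS}(Y+Y^\top)e^{-uS}\,du. \tag{8}$$
Let $s_1,\dots,s_d$ be the eigenvalues of $S$. Let $V$ be the span of its eigenvectors with $s_i>\tau$, and let $U=V^\perp$. Subscripts $U,V$ denote components and blocks. We call the history *regular* if
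$$\dim V\le\tau d\qquad\text{and}\qquad\|\bar W_{UU}\|\le14\sqrt\tau .$$

**Lemma B.2.** *Under $\tilde P$ and given the history, the entries $(W_{ij})_{i\le j}$ in an eigenbasis of $S$ are independent Gaussians, with means $\bar W_{ij}$ and variances $\frac{1+\mathbf 1_{i=j}}{d(1+s_i+s_j)}$.*

*Proof.* The posterior density is proportional to
$$\exp\big(-\tfrac d4\operatorname{Tr}W^2-\tfrac d2\operatorname{Tr}(WSW)+d\operatorname{Tr}(WY)\big).$$
It factorizes over the entries in this basis. Completing the squares gives the stated variances and the means $(Y_{ij}+Y_{ji})/(1+s_i+s_j)$, which agree with (8). ∎

### B.3 One probe

For a right-hand side $b$, define the potential
$$Q(x)=\|x\|_R^2+\delta^{-3}|Hx-b|^2 .$$
The next lemma holds for all $x$ simultaneously. We can therefore apply it to a vector that the prober chooses later.

**Lemma B.3.** *Condition on a regular history under $\tilde P$, and let $v,b$ be determined by it. With probability at least $1-e^{-c\delta^2d}$, every $x\in\mathbb R^d$ satisfies*
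$$\langle Rv,x\rangle^2\le\theta\,\|v\|_R^2\,Q(x)\qquad\text{and}\qquad\operatorname{dist}(b,V+HV)^2\le Q(x). \tag{9}$$

*Proof.* Let $D=\dim U\ge(1-\tau)d$, $A=H_{UU}$ and $B=H_{UV}$. By Lemma B.2, $A$ and $B$ are independent. We enlarge the probability space as needed.

*The off-diagonal block.* For indices $i$ in $U$ and $j$ in $V$, the variance of $B_{ij}$ is at least $1/(2d(1+s_j))$. Hence
$$B=B'+(2d)^{-1/2}GR_{VV}^{1/2},$$
with $G$ standard Gaussian and independent of $B'$. Let $T$ project $U$ onto the orthogonal complement of $b_U$ and of the range of $B'$. Its rank is at least $(1-2\tau)d-1$. By Lemma A.1 with $u=\delta\sqrt d$, the smallest singular value of $TG$ is at least $\sqrt{d/2}$. On this event, applying $T$ gives
$$|b_U-Bx_V|\ge\tfrac12\|x_V\|_R\qquad\text{for all }x_V\in V. \tag{10}$$

*The diagonal block.* Add to $A-\mathbb EA$ an independent centered symmetric Gaussian matrix $\Xi$, with independent entries, so that the sum is $\mathrm{GOE}(D)$. This is possible with $\operatorname{Var}\Xi_{ij}\le3\tau(1+\mathbf 1_{i=j})/D$, because
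$$0\le\frac1D-\frac1{d(1+s_i+s_j)}\le\frac{3\tau}D .$$
For a unit vector $z$, the variance of $z^\top\Xi z$ is at most $6\tau/D$. A $1/4$-net of size $9^D$ then gives $\|\Xi\|\le14\sqrt\tau$ with probability at least $1-2e^{-D}$.

Thus $A=A_0+F$, where $A_0$ is as in Lemma A.2 and is independent of $B$, and where
$$\|F\|=\|\bar W_{UU}-\Xi\|\le28\sqrt\tau\le\delta/4 .$$
Apply Lemma A.2 to the span $E$ of $b_U$, $(Rv)_U$ and the range of $B$. Its dimension is at most $\tau d+2\le\delta^2D$. Since $A_0\succeq\frac\delta2I$, we get $A\succeq A_0/2$ and $\|A^{-1}\|\le4/\delta$. We also get $|A_0^{-1}z|=|(I+A_0^{-1}F)A^{-1}z|\le\frac32|A^{-1}z|$. Therefore
$$z^\top A^{-1}z\le8|z|^2\qquad\text{and}\qquad|z|\le6\delta^{1/4}|A^{-1}z|\qquad\text{for all }z\in E. \tag{11}$$

*Conclusion.* Fix $x$, and put $e=Hx-b$ and $z=b_U-Bx_V\in E$. Then $x_U=A^{-1}(z+e_U)$. The definitions of $U$ and $Q$ give $|x_U|\le\sqrt{2Q(x)}$ and $|e|\le\delta^{3/2}\sqrt{Q(x)}$. By (11),
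$$|z|\le6\delta^{1/4}\big(|x_U|+4|e|/\delta\big)\le9\delta^{1/4}\sqrt{Q(x)} .$$
Since $b-z\in V+HV$, this proves the second inequality in (9). For the first, write
$$\langle Rv,x\rangle=\langle Rv,x_V\rangle+\langle(Rv)_U,A^{-1}z\rangle+\langle(Rv)_U,A^{-1}e_U\rangle .$$
We bound the first term by Cauchy–Schwarz for $R$ and (10), and the second by Cauchy–Schwarz for $A^{-1}$ and (11). As $|Rv|\le\|v\|_R$,
$$|\langle Rv,x\rangle|\le\|v\|_R\big(2|z|+8|z|+4|e|/\delta\big)\le100\,\delta^{1/4}\|v\|_R\sqrt{Q(x)} .\qquad∎$$

### B.4 One round

Call a round with right-hand side $b$ *successful* if:

- the history is regular before each of its answers;
- $\log\det(I+S)$ increases by at most $200m$ during the round;
- its last answer satisfies $|y_n-b|\le9$.

Success is determined by the history.

**Lemma B.4.** *Under $\tilde P$, given the history before a round, the round is successful with probability at most $e^{-c\delta^2d}$.*

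*Proof.* We may assume that the initial history is regular, and we denote its space $V$ by $V_0$. Let $R_s$ and $Q_s$ be the values of $R$ and $Q$ after $s$ answers of the round. Set $u_s=\|v_s\|_{R_{s-1}}^2$. The increment of $\log\det(I+S)$ at step $s$ is $\ell_s=\log(1+u_s)$, which is known before $y_s$ is received.

Let $\mathcal E_s$ be the event that the history before $y_s$ is regular, that $\ell_1+\dots+\ell_s\le200m$, and that (9) fails for $(v_s,b)$ and some $x$. By Lemma B.3,
$$\tilde{\mathbb E}\sum_s\ell_s\mathbf 1_{\mathcal E_s}\le200m\,e^{-c\delta^2d}.$$
The vector $b$ is independent of $V_0+HV_0$, whose dimension is at most $2\tau d$. Markov's inequality and chi-square tail bounds now show that, with probability at least $1-e^{-c\delta^2d}$, the event $\mathcal E_1$ does not occur and
$$\sum_s\ell_s\mathbf 1_{\mathcal E_s}\le1,\qquad\operatorname{dist}(b,V_0+HV_0)^2\ge\tfrac12\delta^{-4},\qquad|\xi_n|\le2\sqrt d .$$

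Suppose that the round is successful on this event, and take $x=v_n$. By (9), $Q_0(x)\ge\frac12\delta^{-4}$. On the other hand, $|Hx-b|\le11$ and $R_n\preceq(I+xx^\top)^{-1}$, so $Q_n(x)\le122\,\delta^{-3}$.

The Sherman–Morrison formula gives
$$Q_s(x)=Q_{s-1}(x)-\frac{\langle R_{s-1}v_s,x\rangle^2}{1+u_s}.$$
Outside $\mathcal E_s$, inequality (9) and the concavity of $p\mapsto(1-p)^\theta$ yield
$$\frac{Q_s(x)}{Q_{s-1}(x)}\ge1-\frac{\theta u_s}{1+u_s}\ge e^{-\theta\ell_s}.$$
On $\mathcal E_s$, Cauchy–Schwarz gives the same bound with $\theta$ replaced by $1$. Multiplying over $s$,
$$\log\frac1{244\,\delta}\le\log\frac{Q_0(x)}{Q_n(x)}\le200\,\theta m+1=\frac12\log\frac1\delta+1 .$$
This is false for small $\delta$. ∎

### B.5 Many rounds

We first show that a prober whose guesses are accurate cannot have explored much, even with advice.

**Lemma B.5.** *After the $k$ rounds, $\mathbb E_P\log\det(I+S)\le5km$.*

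*Proof.* Let $\Lambda=\sum|Hv_s-\hat y_s|^2$, summed over all rounds. Let $P^0$ be the law $\tilde P$ modified so that the answers are $y_s=\hat y_s+\xi_s/\sqrt d$. By the chain rule,
$$\mathrm{KL}(P\|P^0)=\mathcal M+\tfrac d2\,\mathbb E_P\Lambda .$$
Under $P^0$, the matrix $H\sim\Gamma$ is independent of the final history. For a standard Gaussian vector $g$, any matrix $T$ and any vector $z$, one has $\mathbb Ee^{-|Tg-z|^2/2}\le\det(I+T^\top T)^{-1/2}$. We apply this to the normalized entries of $W$ in an eigenbasis of $S$:
$$\mathbb E_{P^0}\big[e^{-d\Lambda/2}\mid\text{history}\big]\le\prod_{i\le j}(1+s_i+s_j)^{-1/2}\le\det(I+S)^{-d/4}.$$
The last step uses $1+s_i+s_j\ge\sqrt{(1+s_i)(1+s_j)}$. Inequality (2) with $F=\frac d4\log\det(I+S)-\frac d2\Lambda$ now gives
$$\mathbb E_P\log\det(I+S)\le4\,\mathbb E_P\Lambda+4\mathcal M/d .$$
By (6) and (7), this is at most $4km+k\le5km$. ∎

**Lemma B.6.** *Under $P$, with probability at least $0.7$, at least $k/2$ rounds are successful.*

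*Proof.* We intersect three events, each of probability at least $0.9$.

First, by Lemma B.5, the final value of $\log\det(I+S)$ is at most $50km\le\tau^2d/2$. On this event, at most $k/4$ rounds increase it by more than $200m$. Moreover, at all times,
$$\dim V\le\frac{\tau^2d/2}{\log(1+\tau)}\le\tau d,\qquad\log\det(I+S/\tau)\le\frac{\log\det(I+S)}\tau\le d .$$

Second, (6) gives $\mathbb E_P|y_n-b|^2\le2$ in each round. By Markov's inequality, the sum of $|y_n-b|^2$ over the rounds is at most $20k$. On this event, at most $k/4$ rounds have $|y_n-b|>9$.

Third, let $N=d^{-1/2}\sum\xi_sv_s^\top$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for a fixed unit vector $z$, with probability at least $1-p$ and simultaneously at all times,
$$d\,\big|(\tau I+S)^{-1/2}N^\top z\big|^2\le\log\det(I+S/\tau)+2\log(1/p).$$
Our third event is that this holds with $p=e^{-2d}$ for all $z$ in a $1/2$-net of size at most $5^d$.

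On the first and third events, $\|N(\tau I+S)^{-1/2}\|\le2\sqrt5$ at all times. We have $Y=WS+N$, and $\|W\|\le3$ on $\mathcal G$. The restriction of $Y$ to $U$ therefore has norm at most $3\tau+2\sqrt{10\tau}\le7\sqrt\tau$. Since $S$ preserves $U$, formula (8) gives $\|\bar W_{UU}\|\le14\sqrt\tau$. The history is thus always regular, and the lemma follows. ∎

*Proof of Proposition B.1.* Let $\mathcal A$ be the event that at least $k/2$ rounds are successful. Lemma B.4, successive conditioning and a union bound over sets of rounds give $\tilde P(\mathcal A)\le2^ke^{-c\delta^2dk/2}$. Lemma B.6 gives $P(\mathcal A)\ge0.7$. By (3), $\mathcal M\ge ck\delta^2d$, which contradicts (7) for small $\delta$. ∎

### B.6 From a method to a prober

*Proof of Theorem 1.* Fix $t$ with $J_t\le d^2/\kappa^7$. Let $\mathcal B_t$ be the set of instances on which
$$\sum_{t\le s\le\kappa^{11}t}\mathbb E|\nabla f(w_s)|^2\le(m-1)d .$$
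We assume that $\Pi(\mathcal B_t)\ge1/100$ and derive a contradiction.

*The advice.* Draw the instance from $\Pi$ and run the method up to the state $X_t$. Independently draw $b\sim\nu$, and set
$$\eta^2=\frac{\delta^{10}d}t,\qquad w_\circ=w_\star-\eta H^{-1}b,\qquad Z=(X_t,w_\circ).$$
The advice $Z$ is a function of $(X_t,w_\star,H^{-1}b)$. Given $H$, the vector $H^{-1}b$ is independent of $(X_t,w_\star)$. Hence
$$I(H;Z)\le J_t+I(H;H^{-1}b)\le J_t+d\log\kappa ,$$
where the last step compares the conditional law of $H^{-1}b$ with the law of $b/\mu$. Also $\mathrm{KL}(P_H\|\Gamma)\le\log2$ by Lemma A.2.

Given $(H,b)$, we have $w_\circ\sim\mathcal N(-\eta H^{-1}b,I)$. Given $w_\circ$ as well, the answers are $g_s=H(w_s-w_\circ)-\eta b+\xi_s$. Comparing with the same process for $b=0$,
$$I(b;H,Z)=I(b;Z\mid H)\le\frac{\eta^2}2\,\mathbb E\big[|H^{-1}b|^2+(t-1)|b|^2\big]\le3\delta^4d .$$

Now condition on the instance lying in $\mathcal B_t$. Apply (4) with the references $\Gamma\otimes P_Z$ and $P_{H,Z}\otimes\nu$, built from the unconditioned marginals. By the chain rule, the two quantities in (5) are at most
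$$100\,(J_t+d\log\kappa+2\log2)\le\delta^7d^2\qquad\text{and}\qquad100\,(3\delta^4d+\log2)\le\delta^3d .$$

*The prober.* The prober resumes the method from $X_t$. For $t\le s\le\kappa^{11}t$, it submits
$$v_s=\frac{w_s-w_\circ}{\sqrt d},\qquad\hat y_s=\frac{\eta b}{\sqrt d},$$
so that $Hv_s-\hat y_s=\nabla f(w_s)/\sqrt d$. It passes $g_s=\sqrt d\,(y_s-\hat y_s)$ to the method, which reproduces the oracle exactly. These probes contribute at most $m-1$ to the first expectation in (6).

Let $\bar w$ be the average of these queries, of which there are at least $\delta^{-11}t$. The last probe is $v=(\bar w-w_\circ)/\eta$, with guess $b$. By convexity,
$$\mathbb E|Hv-b|^2=\frac{\mathbb E|\nabla f(\bar w)|^2}{\eta^2}\le\frac{md}{\delta^{-11}t\,\eta^2}=m\delta\le1 .$$
Both inequalities in (6) hold, which contradicts Proposition B.1. Therefore $\Pi(\mathcal B_t)<1/100$.

*Conclusion.* We have $|\nabla f|^2\le2Lf=10f$, and $r_s\le d/s$ on $\mathcal G$. Outside $\mathcal B_t$, summing over the window gives
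$$\sum\mathbb Ef(w_s)\ge\frac{(m-1)d}{10}\ge c\sqrt\kappa\,d\log\kappa,\qquad\sum r_s\le d\,(1+11\log\kappa).$$
This proves (i).

For (ii), consider the infinitely many times $t$ at which the memory bound holds. By Fatou's lemma, the instances that lie in $\mathcal B_t$ for all but finitely many of them have measure at most $1/100$. Every other instance satisfies the inequality in (i) for arbitrarily large $t$. It therefore has $\mathbb Ef(w_s)\ge c\sqrt\kappa\,r_s$ for infinitely many $s$. ∎

## C Proof of Corollary 2 (regret)

Let $\mathcal R=\mathbb E\sum_{t\le n}f(w_t)$. Compare the run of the method with a run in which the answers are pure noise. The chain rule gives, for $t\le n$,
$$J_t\le\frac12\sum_{s<t}\mathbb E|\nabla f(w_s)|^2\le5\mathcal R .$$
If $5\mathcal R>d^2/\kappa^7$, we are done. Otherwise Theorem 1(i) applies at every $t\le n$. The interval $[1,n]$ contains at least $\log n/(24\log\kappa)$ disjoint windows $[t,\kappa^{11}t]$. Since $r_s\ge d/(10s)$, each of them contributes at least $c\sqrt\kappa\,d\log\kappa$ to $\mathcal R$. ∎

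## D Proof of Proposition 3 (linear memory)

**Limit covariance.** Along an eigenvector of $H$ with eigenvalue $\lambda$, let $z_t\in\mathbb R^2$ collect the coordinates of $w_t-w_\star$ and $m_t$. With scalar standard Gaussians $\xi_t$, recursion (1) reads
$$z_{t+1}=z_t-\frac1t\Big(\big(N+\tfrac12I\big)z_t+q\,\xi_t\Big),\qquad N=\begin{pmatrix}\alpha\lambda-\frac12&\beta\\-\lambda&\frac12\end{pmatrix},\quad q=\begin{pmatrix}\alpha\\-1\end{pmatrix}.$$
We have $\operatorname{Tr}N=\alpha\lambda>0$ and $\det N=\frac\lambda{2\mu}-\frac14\ge\frac14$. The eigenvalues of $N$, and hence those of $\mathcal L:\Sigma\mapsto N\Sigma+\Sigma N^\top$, have positive real parts.

Both $t\,\mathbb Ez_tz_t^\top$ and $t\operatorname{Cov}(z_t)$ satisfy
$$\Sigma_{t+1}=\Sigma_t-\frac1t\big(\mathcal L\Sigma_t-qq^\top\big)+O\Big(\frac{1+\|\Sigma_t\|}{t^2}\Big).$$
In the norm $(\int_0^\infty\|e^{-u\mathcal L}\Sigma\|_F^2\,du)^{1/2}$, the map $I-\mathcal L/t$ contracts by a factor $1-c_\kappa/t$ for large $t$. So both sequences converge to the solution $\Sigma_\lambda$ of $\mathcal L\Sigma_\lambda=qq^\top$. By compactness of $[\mu,L]$, the error is $o(1)(1+|w_\star|^2)$ uniformly in $\lambda$.

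The vector $p=(\frac1{2\mu},\frac12)^\top$ satisfies $Nq=(\operatorname{Tr}N)q-p$ and $Np=(\det N)q$. It follows that
$$\Sigma_\lambda=\frac{(\det N)\,qq^\top+pp^\top}{2\operatorname{Tr}N\,\det N}.$$

**Price.** This formula gives
$$\lambda^2(\Sigma_\lambda)_{11}=\frac{\sqrt\kappa}2\Big(\frac\lambda L+\frac\lambda{2\lambda-\mu}\Big)\le\sqrt\kappa .$$
Summing over the eigenvalues, $\lim_tt\,\mathbb Ef(w_t)=\frac12\sum_\lambda\lambda(\Sigma_\lambda)_{11}\le\frac12\sqrt\kappa\operatorname{Tr}(H^{-1})$.

**Memory.** The same formula gives $\operatorname{Tr}\Sigma_\lambda\le\sqrt\kappa(1+\mu^{-2})$ and $\sqrt{\det\Sigma_\lambda}\ge1/(4L)$. Write $J_t$ as the differential entropy of $(w_t-w_\star,m_t)$ given $w_\star$, minus its entropy given $(H,w_\star)$. The first is at most that of an isotropic Gaussian with the same second moment. The second is an average of Gaussian entropies. Hence, for large $\kappa$,
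$$\limsup_tJ_t\le d\log\big(4L\sqrt\kappa(1+\mu^{-2})\big)\le3d\log\kappa .\qquad∎$$

## E Proof of Proposition 4 (quadratic memory)

It suffices to reach the price $1+12\varepsilon$ for $\varepsilon\le1/100$. Here $K$ denotes constants that depend only on $\kappa$ and $\varepsilon$, and $T=\operatorname{Tr}(H^{-1})\ge d/L$.

**The method.** First query $\pm\rho\sqrt d\,e_i$ for $i\le d$, where $\rho$ is chosen below. The normalized differences of the answers form the matrix $H+G/(\rho\sqrt{2d})$, with $G$ standard Gaussian. Symmetrize it and clip its spectrum to $[\mu,L]$ to obtain $\hat H$. Call $\hat H$ *accurate* if $\|H^{1/2}\hat H^{-1}H^{1/2}-I\|\le\varepsilon$. Since $\mathbb E\|G\|\le2\sqrt d$, accuracy fails with probability at most $K/\rho$.

Let $\gamma=\varepsilon^2/(4\kappa^2)$, $n_j=\lceil(1+\gamma)^j\rceil$ and $x_1=0$. In epoch $j$, query $x_j$ exactly $n_j$ times, let $\bar g_j$ be the average answer, and set
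$$x_{j+1}=x_j-\gamma\,\psi_j(\bar g_j),\qquad\psi_j(g)=\hat H^{-1}g+\frac{g-\pi_j(g)}\mu .$$
Here $\pi_j$ is the projection onto the centered ball of radius $a_j=(\kappa/\varepsilon)\sqrt{d/n_j}$.

**One epoch.** Condition on the past. Write $h=\nabla f(x_j)$, $F_j=2f(x_j)=h^\top H^{-1}h$, and $\bar g_j=h+\zeta$ with $\zeta\sim\mathcal N(0,I/n_j)$. Then
$$\mathbb EF_{j+1}=F_j-2\gamma\,\mathbb E\langle h,\psi_j(h+\zeta)\rangle+\gamma^2\,\mathbb E\|\psi_j(h+\zeta)\|_H^2 .$$

*Linear term.* The map $g\mapsto g-\pi_j(g)$ is odd, monotone and $1$-Lipschitz. So $\mathbb E\langle h,\psi_j(h+\zeta)\rangle\ge h^\top\hat H^{-1}h$, which is at least $(1-\varepsilon)F_j$ when $\hat H$ is accurate. In all cases,
$$\mathbb E\langle h,\psi_j(h+\zeta)\rangle\ge\frac{|h|^2-a_j|h|}\mu\ge(1-\varepsilon)F_j-\frac{KT}{n_j}.$$

*Quadratic term.* The map $\psi_j$ is $2/\mu$-Lipschitz, so
$$\mathbb E\|\psi_j(h+\zeta)\|_H^2\le(1+\varepsilon)\,\mathbb E\|\psi_j(\zeta)\|_H^2+\frac{8\kappa^2}\varepsilon F_j .$$
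From $|\zeta-\pi_j(\zeta)|\le|\zeta|^2/(4a_j)$ we get $\mu^{-2}\,\mathbb E\|\zeta-\pi_j(\zeta)\|_H^2\le\varepsilon^2T/n_j$. Hence $\mathbb E\|\psi_j(\zeta)\|_H^2$ is at most $(1+2\varepsilon)^2T/n_j$ when $\hat H$ is accurate, and at most $KT/n_j$ in all cases.

**Price.** None of the constants $K$ so far depends on $\rho$. We take total expectations and choose $\rho$ large, depending only on $\kappa$ and $\varepsilon$. This gives
$$\mathbb EF_{j+1}\le(1-2\gamma+4\varepsilon\gamma)\,\mathbb EF_j+(1+6\varepsilon)\frac{\gamma^2T}{n_j}. \tag{12}$$
Since $n_{j+1}/n_j\to1+\gamma$,
$$\limsup_jn_j\,\mathbb EF_j\le\frac{(1+\gamma)(1+6\varepsilon)}{1-4\varepsilon}\,\gamma T .$$
Every time $t$ in epoch $j$ satisfies $t\le(1+o(1))(1+\gamma)n_j/\gamma$. The price is therefore at most $(1+\gamma)^2(1+6\varepsilon)/(1-4\varepsilon)\le1+12\varepsilon$.

**Memory.** The state consists of $\hat H$, $x_j$ and the partial sum of the answers in the current epoch. We bound their contributions to $J_t$ in this order, by the chain rule. Averaging (12) over $\Pi$ gives $\mathbb E|x_j-w_\star|^2\le Kd/n_j$ for large $j$.

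- The matrix $\hat H$ is a function of $H+G/(\rho\sqrt{2d})$. It contributes at most $\rho^2d\,\mathbb E\|H\|_F^2\le Kd^2$.
- Given $(w_\star,\hat H)$, the entropy of $x_j$ is at most $\frac d2\log(K/n_j)$. The map $\psi_{j-1}$ is the Lipschitz gradient of a $1/L$-strongly convex function. Given $H$ and $x_{j-1}$ as well, the entropy of $x_j$ is therefore at least $\frac d2\log(\gamma^2/(L^2n_{j-1}))$. So $x_j$ contributes at most $Kd$.
- The partial sum contributes at most $\frac12n_j\,\mathbb E|h|^2\le Kd$, by comparison with pure noise.

Hence $\limsup_tJ_t\le Kd^2$. ∎
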